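# SATURATION IS NOT AN EXPONENTIAL BARRIER IN DUELING SUBMODULAR MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A comparison between very unequal sets reveals the winner and almost nothing about the margin. For submodular minimization from sigmoid duels with slope $b$ and range $R$, this saturation puts a factor $e^{\Omega(bR)}$ into the existing guarantees. We show that the exponential factor is necessary for estimating a subgradient and unnecessary for minimizing. Assume $b$ and $R$ are known, and let $\Lambda=\exp(O(\log^3(8+bR)))$. For $\varepsilon\le 1/b$, any submodular function on $n$ elements with range $R$ can be minimized to expected error $\varepsilon$ with $\widetilde O(\Lambda n^2/(b\varepsilon)^3)$ duels. Once the budget exceeds $\Lambda n^{15}$, the range has no further effect: the minimax error is at most twice the minimax error for range $1/b$ at a quarter of the budget. In particular, it is $O(n^{3/2}/(b\sqrt T))$ with an absolute constant. These are bounds on the number of duels, and our algorithm uses exponential computation. The algorithm never measures a large gap. It guesses all large gaps at random, and an integration-by-parts identity shows that rough positive guesses suffice. We also determine the cost of a minimizer-directed descent oracle at a worst-case point, for fixed $b$ and $R$. This rules out the non-amortized oracle sought in earlier work.

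## 1 INTRODUCTION

Preference feedback is most decisive when two candidates differ greatly. The better bundle or the better answer then wins nearly every time, whether it leads by ten units or by twenty. In the sigmoid dueling model of Sho & Ito (2026), the response probability is a logistic function of $b$ times the value gap. If the objective has range $R$, measuring a gap of order $R$ means waiting for upsets that occur once in $e^{\Omega(bR)}$ duels.

Existing algorithms for this model measure gaps, because gaps are the coordinates of a Lovász subgradient. Their guarantees therefore deteriorate exponentially as the judge becomes more reliable. The best one, due to Anonymous (2027), is $O_{b,R}(\min\{n^{2/3}T^{-1/3},n^{3/2}T^{-1/2}\})$ after $T$ duels, and the constant in its second branch is of order $e^{3bR/2}/b$. With a budget polynomial in $n$, it is informative only when $bR=O(\log n)$. Clipping the large gaps does not help, since it destroys submodularity. Must a learner measure these gaps in order to minimize?

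We show that it need not. The learner measures each queried set against a reference set of similar value, which is always an unsaturated comparison. The heights of the references stay unknown. In each round the learner draws a random description of these heights, and queries near the average minimizer among the hypotheses that fit the description. An exact identity then replaces the unknown heights in the descent inequality by guessed ones. The guesses need only be positive, and positive guesses can be made rough enough to cost $O(\log^3(8+bR))$ bits.

**Contributions.**

- **A quasi-polynomial price for saturation.** For known $b,R$ and $\varepsilon\le1/b$, we reach error $\varepsilon$ with $\widetilde O(\Lambda n^2/(b\varepsilon)^3)$ duels (Theorem 5). This keeps the $n^{2/3}T^{-1/3}$ rate up to logarithms. Polynomial budgets now suffice up to $bR=\exp(O(\log^{1/3}n))$.
- **One minimax risk for all ranges.** For $bR\ge1$ and $T\ge\Lambda n^{15}$, the problem with range $R$ is equivalent to the problem with range $1/b$, up to a factor 2 in error and 4 in budget (Theorem 7).
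- **The limits of directions.** Even the normalized gradient of a modular function costs $e^{\Omega(bR)}$ duels (Proposition 4). For fixed $b,R$, rounding to create ties is an optimal way to build a minimizer-directed oracle at a worst-case point (Theorem 8).

## 2 BACKGROUND

**Submodular minimization under comparison feedback.** The Lovász extension reduces submodular minimization to convex minimization (Lovász, 1983; Bach, 2013). Ito (2019) studied the problem with noisy values, and Sho & Ito (2026) introduced the dueling model. Anonymous (2027) showed that equal coordinates make a subgradient cheaper to estimate, and obtained the bound above by rounding the iterate. Our sampling scheme is a smooth version of those ties, and we use that paper's unbiased gap estimator. Cohen-Addad et al. (2025) study combinatorial optimization from noiseless comparisons, and Fox & Woodruff (2026) treat symmetric submodular functions in that model.

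**From saturated links to usable guarantees.** In logistic bandits, the exponential dependence on the parameter norm can be removed from the leading term of the regret (Faury et al., 2020). Zhang et al. (2026) study saturation in dueling bandits with general function approximation. Such approaches fit a model of the rewards. A general submodular function has $2^n$ free values, and Proposition 4 shows that even its first-order structure cannot be learned cheaply.

**The unmeasured heights.** Our proof combines several known tools. Lemma 2 uses integration by parts in an exponential family, as in Stein (1981) and the score attacks of Cai et al. (2023). Its noise is arranged as in the binary tree mechanism for private prefix sums (Dwork et al., 2010; Chan et al., 2011). The learning rule is a second-order multiplicative update in the style of Cesa-Bianchi et al. (2007). Lemma 6 ends with the standard extension of a submodular function from a sublattice (Schrijver, 2000). The new step is to use a deliberately rough description of the unknown values to choose the query point. Theorem 8 complements Hu et al. (2016), who bound what can be done with a gradient oracle of given bias and variance. It determines which oracles duels can implement.

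## 3 SETTING

Let $F:2^{[n]}\to\mathbb R$ be submodular with $\operatorname{osc}(F)=\max F-\min F\le R$. A duel $(A,B)$ returns $1$ with probability $\sigma(b(F(A)-F(B)))$ and $0$ otherwise, where $\sigma(u)=1/(1+e^{-u})$. Duels may be chosen adaptively, each uses fresh noise, and $b,R$ are known.

The *excess* of a set $S$ is $F(S)-\min F$. The minimax risk $\mathfrak R_T(n,b,R)$ is the infimum, over algorithms that use at most $T$ duels on every path, of the worst-case expected excess of the output.

The Lovász extension is $f(y)=\mathbb E F(\{i:y_i>\tau\})$ for $y\in[0,1]^n$, with $\tau$ uniform on $[0,1]$. It is convex and agrees with $F$ at the vertices. For a differentiable function $\phi$, write
$$\mathcal T_y\phi(x)=\phi(y)+\langle\nabla\phi(y),x-y\rangle$$
for its tangent at $y$. Throughout, $C$ denotes an absolute constant that may change between occurrences, and
$$\Lambda=\exp\big(C\log^3(8+bR)\big).$$

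We use three facts. The first two come from Anonymous (2027).

**(F1) Unbiased small gaps** (Lemma 14 there). Suppose $b|F(A)-F(B)|\le8$. Repeated duels of $(A,B)$ give a variable $Z$ with $\mathbb EZ=F(A)-F(B)$ and $\mathbb EZ^2\le C/b^2$. The number of duels is a sum of two geometric variables whose parameter is an absolute constant.

**(F2) Unit-range bounds** (Theorems 8 and 10 there). For $T\ge1$,
$$\frac1{8b}\min\Big\{1,\frac n{\sqrt T}\Big\}\le\mathfrak R_T(n,b,1/b)\le\frac{Cn^{3/2}}{b\sqrt T}.$$

**(F3) Gap tests.** For any pair, any $\alpha\in(0,1]$ and any $\beta\in(0,1)$, $C\alpha^{-2}\log(2/\beta)$ duels estimate $b(F(A)-F(B))$, clipped to $[-10,10]$, within $\alpha$ with probability at least $1-\beta$. This follows from Hoeffding's inequality, since $\sigma^{-1}$ is Lipschitz on $[\sigma(-10),\sigma(10)]$.

In Section 4.1 and in the proofs for Section 5, we replace $F$ by $bF$ and $R$ by $8+bR$. There we therefore have $b=1$ and $R\ge8$.

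## 4 THE PRICE OF A SCALE

### 4.1 Achievability with Guessed Heights

We first isolate the main difficulty. Suppose we hold reference sets $A_0,\dots,A_M$ with $M\le R$, whose *heights* $\psi^\star_m=F(A_m)-F(A_0)$ are unknown but satisfy
$$6\le\psi_1^\star\le\dots\le\psi_M^\star\le R.$$
A *labelled oracle* takes a set $S$ and returns a label $m\in\{0,\dots,M\}$ and a real number $Z$. The pair is drawn afresh from a law that depends only on $S$, and it satisfies
$$\mathbb E[Z\mid S,m]=F(S)-F(A_m),\qquad \mathbb E[Z^2\mid S]\le CR^2,\qquad F(S)\ge F(A_m)-3\ \text{ whenever } m\ge1. \tag{1}$$
Thus every value is observed up to one of $M$ unknown offsets. Section 5 builds such an oracle from unsaturated duels.

To sample a set near $y\in[0,1]^n$, fix $h\in(0,1]$. Let $\Phi(u)=\sin^2(\pi u/2)$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Draw $\tau$ uniformly from $[-h,1]$, and put each $i$ in $S$ independently with probability $\Phi((y_i-\tau)/h)$. Let $s=\nabla_y\log\Pr_y(S\mid\tau)$ be the score.

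**Lemma 1** (Soft ties). *For every set function $\phi$, the function $\bar\phi(y)=\mathbb E_y\phi(S)$ is continuously differentiable. For all $x,y\in[0,1]^n$,*
$$\mathbb E_y\big[\phi(S)(1+\langle s,x-y\rangle)\big]=\mathcal T_y\bar\phi(x),\qquad \mathbb E_y(1+\langle s,x-y\rangle)^2\le\frac{11n}h .$$
*Moreover, $\bar F$ is convex on $[0,1]^n$ and $\bar F\le f+hR$.*

A hypothesis about the heights thus turns one oracle call into an estimate of a whole tangent plane. Different hypotheses give different planes, and the data may never tell them apart. The next lemma provides query points that serve all hypotheses together.

**Lemma 2** (Positive guesses). *Let $M\le R$, and let $\Psi$ be a finite set of nondecreasing vectors in $[6,R]^M$. There are a law $P_0$ for a random variable $\omega$, laws $P_\psi$ with densities $\rho_\psi=dP_\psi/dP_0$ for $\psi\in\Psi$, and a map $\omega\mapsto\widehat\psi(\omega)\in[3,2R]^M$ with the following properties.*

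*(a) $\mathbb E_{P_0}\rho_\psi^2\le\exp(C\log^3R)$ for every $\psi\in\Psi$.*

*(b) Let $p$ be any law with full support on $\Psi\times\{0,1\}^n$. Draw $(\psi,x)\sim p$ and then $\omega\sim P_\psi$, and put $y=y_p(\omega):=\mathbb E[x\mid\omega]$. For every continuously differentiable $q$ and every $m\in\{1,\dots,M\}$,*
$$\mathbb E\,\mathcal T_yq(x)=\mathbb E\,q(y),\qquad \mathbb E\big[\psi_m\,\mathcal T_yq(x)\big]=\mathbb E\big[\widehat\psi_m(\omega)\,q(y)\big]. \tag{2}$$

*Idea.* The variable $\omega$ reveals the heights to relative accuracy of order $1/\log R$ and hides the remainders under tilted Laplace noise on a binary tree. The covariance between a remainder and $x$ is a derivative of $y_p$, so it can be integrated by parts. Proof in Appendix A.2.

The right side of (2) contains neither a gradient nor an error term. This is why the cost of guessing depends on neither $n$ nor the target accuracy.

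**Theorem 3** (Minimization with unknown heights). *Given references and a labelled oracle as above, and $0<\varepsilon\le1$, Algorithm 1 makes at most $\Lambda n^2\varepsilon^{-3}\log(e/\varepsilon)$ oracle calls and returns a set of expected excess at most $\varepsilon$.*

**Algorithm 1** (Descent with guessed heights). Put $h=\varepsilon/(4R)$ and $\gamma=h^2/n$. Let $\Psi$ consist of all nondecreasing vectors in $\mathbb R^M$ with entries in $\{6,6+\gamma,6+2\gamma,\dots\}\cap[6,R]$, and use the convention $\psi_0=0$. Give weight $1$ to each *expert* $(\psi,x)\in\Psi\times\{0,1\}^n$. The values of $K$ and $\eta$ are given in Appendix A.3.

1. For $t=1,\dots,K$:
   - Let $p_t$ be the normalized weights. Draw $\omega_t\sim P_0$ and set $y_t=y_{p_t}(\omega_t)$.
   - Sample a set $S_t$ with score $s_t$ at $y_t$, and obtain $(m_t,Z_t)$ from the oracle.
   - Multiply the weight of each expert by $1-\eta\ell_t+\eta^2\ell_t^2$, where
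   $$\ell_t(\psi,x)=\rho_\psi(\omega_t)\,(\psi_{m_t}+Z_t)\,\big(1+\langle s_t,x-y_t\rangle\big).$$
2. Draw $t$ uniformly from $[K]$, then $(\psi,x)\sim p_t$, then $\omega\sim P_\psi$. Sample $S$ at $y_{p_t}(\omega)$ and call the oracle. Return $S$ if its label is $0$, and return $A_0$ otherwise.

*Idea.* Normalize $F(A_0)=0$. By convexity, the expert holding the true heights and a minimizer has expected loss at most about $\min F$. By (2), the weighted average loss is the expected value of a sampled set under the guessed heights. Under these heights, every set with a positive label has nonnegative value, so replacing it by $A_0$ costs nothing. Proof in Appendix A.3.

### 4.2 Impossibility of Measuring the Direction

Algorithm 1 never estimates a subgradient of $f$. At this cost no algorithm can, even up to a positive multiple.

**Proposition 4** (Directions cost exponentially many duels). *Let $n\ge2$. Suppose a procedure uses at most $T$ duels. Suppose also that, for every modular $F(S)=\sum_{i\in S}g_i$ with $g\ne0$ and $\operatorname{osc}(F)\le R$, it returns with probability at least $2/3$ a vector within Euclidean distance $1/20$ of $g/\|g\|_2$. Then $T\ge e^{bR/4}/3$.*

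*Idea.* Two functions with the same ranking of sets and large gaps can be distinguished only by an upset. Proof in Appendix A.4.

## 5 ONE RISK FOR EVERY RANGE

References can be collected during the run. Whenever a sampled set cannot be labelled, we add it to the references and restart. Since references have well-separated values, the number of restarts is polynomial in $8+bR$.

**Theorem 5** (Quasi-polynomial dependence on the range). *For every $n\ge1$, all $b,R>0$ and $0<\varepsilon\le1/b$, there is an algorithm that uses at most*
$$\Lambda\,\frac{n^2}{(b\varepsilon)^3}\,\log^2\frac{en}{b\varepsilon}$$
*duels on every path and has expected excess at most $\varepsilon$ for every submodular $F$ with $\operatorname{osc}(F)\le R$.*

The proof is in Appendix A.5. The factor $\Lambda$ need only be paid once, because a moderately accurate minimization procedure can confine the search to sets of nearly equal value.

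**Lemma 6** (Range reduction). *For $0<\beta<1$, at most $\Lambda n^{14}\log^3(2/\beta)$ duels suffice to compute maps $c:2^{[n]}\to2^{[n]}$ and $\pi:2^{[n]}\to[0,1/(2b)]$ with the following property. With probability at least $1-\beta$, the function*
$$\widetilde F(S)=F(c(S))+\pi(S)$$
*is submodular, has $\operatorname{osc}(\widetilde F)\le1/b$, and satisfies $\min\widetilde F=\min F$.*

*Idea.* For each pair $i,j$, approximately minimize over the sets that contain $i$ and omit $j$. The solutions with small excess generate a lattice. It contains every minimizer, and all its members have small excess. Proof in Appendix A.6.

A duel for $\widetilde F$ can be simulated exactly by rejection sampling from duels for $F$. This gives the main result.

**Theorem 7** (The minimax risk forgets the range). *If $bR\ge1$ and $T\ge\Lambda n^{15}$, then*
$$\mathfrak R_T(n,b,1/b)\;\le\;\mathfrak R_T(n,b,R)\;\le\;2\,\mathfrak R_{\lfloor T/4\rfloor}(n,b,1/b).$$
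*In particular, for such $T$,*
$$\frac n{8b\sqrt T}\le\mathfrak R_T(n,b,R)\le\frac{Cn^{3/2}}{b\sqrt T},$$
*where $C$ does not depend on $b$ or $R$.*

The proof is in Appendix A.7.

## 6 THE LIMIT AND ITS BOUNDARY

### 6.1 Where the Minimax Rate Sits

Theorem 7 settles the dependence on $R$ beyond its initial budget, whatever the optimal dependence on $n$ may be. Any better bound for range $1/b$ transfers to all ranges after the same initial budget.

The result has three limitations. The factor $\Lambda$ is quasi-polynomial in $bR$, and we do not know whether a polynomial suffices. Algorithm 1 maintains exponentially many weights. Finally, Theorem 7 does not narrow the factor $\sqrt n$ between the two bounds in (F2).

### 6.2 Biased, Minimizer-Directed Oracles

Anonymous (2027, Appendix B.1) proposed closing that last gap with a random direction that need only point toward the minimizers. We show that this relaxation gives no gain in the dimension.

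A *$(Q,V,\varepsilon)$-descent oracle at $y$* is an adaptive dueling procedure that stops almost surely and returns a vector $G$. For every submodular $F$ with $\operatorname{osc}(F)\le R$, it must use at most $Q$ duels in expectation, have $\mathbb E\|G\|_2^2\le V$, and satisfy
$$\langle\mathbb EG,\;y-\mathbf 1_{S^\star}\rangle\ge f(y)-\min F-\varepsilon\qquad\text{for every minimizer }S^\star. \tag{3}$$
We assume neither unbiasedness nor regularity.

**Theorem 8** (The price of descent). *For $n\ge2$ and $0\le\varepsilon\le R/12$, there is a point $y\in[0,1]^n$ at which every $(Q,V,\varepsilon)$-descent oracle satisfies*
$$QV\ge\frac{n\min\{n,R/\varepsilon\}}{288\,b^2}.$$
*Conversely, at every point there is a descent oracle with $QV=O_{b,R}(n\min\{n,R/\varepsilon\})$.*

*Idea.* Hide one minimizer in each of $L$ tie blocks, so that a queried set is informative about at most one block. The average of these minimizers lies within $1/(2L)$ of $y$ in every coordinate, so (3) forces $G$ to be strongly correlated with the hidden bits. The converse is the rounded Shapley estimator of Anonymous (2027). Proof in Appendix A.8.

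The proposal asked for $Q=\widetilde O(1)$, $V=\widetilde O(n)$ and $\varepsilon=\widetilde O(n/\sqrt T)$, for fixed $b,R$. At $T=n^3$, Theorem 8 gives $QV=\widetilde\Omega(n^{3/2})$, so no such oracle exists. The theorem does not cover the amortized version, in which information may be carried between calls.

## 7 CONCLUSION

Saturation makes a subgradient exponentially expensive to estimate, yet it adds at most a quasi-polynomial factor to the number of duels needed for minimization. After $\Lambda n^{15}$ duels, it affects the minimax risk only through absolute constants in the error and the budget. It remains open whether polynomial dependence on $bR$ is possible, and whether these guarantees can be attained with efficient computation.

## A PROOFS

### A.1 Soft Ties (Lemma 1)

Write $p_i=\Phi((y_i-\tau)/h)$ and $p_i'=\partial p_i/\partial y_i$. The function $\Phi$ is continuously differentiable, and $p_i'=0$ whenever $p_i\in\{0,1\}$. Hence $\Pr_y(S\mid\tau)$ is continuously differentiable in $y$, and its gradient vanishes wherever it vanishes. Differentiating under the integral over $\tau$ gives $\nabla\bar\phi(y)=\mathbb E_y[\phi(S)s]$, which proves the tangent identity.

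Given $\tau$, the coordinates of $s$ are independent with mean zero. If $0<y_i-\tau<h$, then
$$\mathbb E[s_i^2\mid\tau]=\frac{(p_i')^2}{p_i(1-p_i)}=\frac{\pi^2}{h^2}.$$
Otherwise $s_i=0$. Thus $\mathbb Es_i^2\le\pi^2/h$, and the second moment in the lemma is at most $1+\pi^2n/h\le11n/h$.

Finally, let $\zeta\in[0,1]^n$ have independent coordinates with distribution function $\Phi$. Then $S$ has the law of $\{i:y_i-h\zeta_i>\tau\}$, so
$$\bar F(y)=\mathbb E_\zeta\, f\Big(\frac{y+h(\mathbf 1-\zeta)}{1+h}\Big).$$
This is convex in $y$. By convexity of $f$, it is at most $(f(y)+h\max F)/(1+h)\le f(y)+hR$. □

### A.2 Positive Guesses (Lemma 2)

The case $M=0$ is trivial. Put $D=\lceil\log_2(R+1)\rceil$, so that $M<2^D$, and put $\delta=1/(8D)$.

**Coarse profiles.** Let $a(\psi)$ be obtained by rounding each coordinate of $\psi$ down to the grid $\{6(1+\delta)^k:k\ge0\}$. This grid has $J\le1+16D\log R$ points in $[6,R]$. Let $\mathcal A=\{a(\psi):\psi\in\Psi\}$. A nondecreasing profile is determined by how often it takes each grid value, so $|\mathcal A|\le(M+1)^J$.

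**Tree coordinates.** Fix $\psi$ with profile $a$. Split $[M]$ into maximal runs on which $a$ is constant. There are at most $J$ runs.

Consider a run with value $\alpha$, and number its positions $1,2,\dots$. The remainders $r_j=\psi_j-\alpha$ are nondecreasing and lie in $[0,\delta\alpha]$. Set $r_0=0$. Let $j^-$ be $j$ with its lowest nonzero binary digit cleared, and define
$$\theta_j=\frac{r_j-r_{j^-}}{4\delta\alpha}\in[0,\tfrac14].$$
Then $r_j$ is $4\delta\alpha$ times the sum of $\theta$ over the nonzero terms of $j,j^-,j^{--},\dots$, and there are at most $D$ such terms.

For indices $j$ with the same lowest nonzero digit, the intervals $(j^-,j]$ are disjoint. Their values $\theta_j$ therefore sum to at most $1/4$. Within the run this gives $\sum_j\theta_j\le D/4$ and $\sum_j\theta_j^2\le D/16$.

Combining the runs, we obtain $\theta=\theta(\psi)\in[0,\frac14]^M$ and index sets $I_m(a)\subseteq[M]$, depending only on $a$, such that
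$$\psi_m=a_m+4\delta a_m\sum_{k\in I_m(a)}\theta_k,\qquad|I_m(a)|\le D,\qquad\|\theta\|_2^2\le\frac{JD}{16}. \tag{4}$$

**The laws.** Let $\omega=(a,u)\in\mathcal A\times\mathbb R^M$. Under $P_0$, the profile $a$ is uniform on $\mathcal A$, and independently the $u_k$ are independent with density $\frac12e^{-|u_k|}$. Since $\mathbb E_{P_0}e^{tu_k}=1/(1-t^2)$ for $|t|<1$, the function
$$\rho_\psi(a,u)=|\mathcal A|\,\mathbf 1\{a=a(\psi)\}\prod_{k=1}^M(1-\theta_k^2)\,e^{\theta_ku_k}$$
is a probability density with respect to $P_0$. Using $\theta_k\le1/4$ and (4),
$$\mathbb E_{P_0}\rho_\psi^2=|\mathcal A|\prod_k\frac{(1-\theta_k^2)^2}{1-4\theta_k^2}\le(M+1)^J\,e^{6\|\theta\|_2^2}\le\exp(C\log^3R).$$
This proves (a). Define
$$\widehat\psi_m(a,u)=a_m+4\delta a_m\sum_{k\in I_m(a)}\operatorname{sign}(u_k).$$
Since $4\delta D=1/2$, this lies in $[a_m/2,3a_m/2]\subseteq[3,2R]$.

**The identity.** Since $y=\mathbb E[x\mid\omega]$, we have
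$$\mathbb E[\mathcal T_yq(x)\mid a]=\mathbb E[q(y)\mid a]. \tag{5}$$
This gives the first part of (2). For the second part, Bayes' rule gives
$$y_p(a,u)=\frac{\sum_{\psi,x}p(\psi,x)\rho_\psi(a,u)\,x}{\sum_{\psi,x}p(\psi,x)\rho_\psi(a,u)}.$$
The denominator is positive because $p$ has full support. Differentiating yields $\partial y/\partial u_k=\mathbb E[\theta_k(x-y)\mid\omega]$. Hence $g(u)=q(y_p(a,u))$ is bounded and has the bounded derivative
$$\frac{\partial g}{\partial u_k}=\mathbb E\big[\theta_k\langle\nabla q(y),x-y\rangle\mid\omega\big].$$
Given $\psi$, the coordinates of $u$ are independent, and $u_k$ has density proportional to $e^{\theta_ku_k-|u_k|}$. Integration by parts gives
$$\mathbb E\Big[\frac{\partial g}{\partial u_k}\,\Big|\,\psi\Big]=\mathbb E\big[(\operatorname{sign}(u_k)-\theta_k)\,g\mid\psi\big].$$
Take expectations of the last two displays given $a$, and compare them. This shows that
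$$\mathbb E[\theta_k\,\mathcal T_yq(x)\mid a]=\mathbb E[\operatorname{sign}(u_k)\,q(y)\mid a]. \tag{6}$$
Multiply (5) by $a_m$, add $4\delta a_m$ times (6) for each $k\in I_m(a)$, and average over $a$. By (4), the result is the second part of (2). □

### A.3 Minimization with Unknown Heights (Theorem 3)

Subtract a constant so that $F(A_0)=0$. For a set sampled at $y$ and passed to the oracle, define
$$q_m(y)=\Pr\nolimits_y(\text{label}=m),\qquad r(y)=\mathbb E_yZ,\qquad f_\psi=r+\sum_{m=1}^M\psi_mq_m .$$
These functions are continuously differentiable by Lemma 1, and (1) gives $f_{\psi^\star}=\bar F$.

Let $\mathbb E_t$ denote expectation given the rounds before $t$. Apply Lemma 1 to $\phi(S)=\mathbb E[\psi_m+Z\mid S]$, and use Lemma 2(a). For every expert, this gives
$$\mathbb E_t\ell_t(\psi,x)=\mathbb E_{\omega\sim P_\psi}\mathcal T_{y_{p_t}(\omega)}f_\psi(x),\qquad \mathbb E_t\ell_t(\psi,x)^2\le B:=\exp(C\log^3R)\,\frac nh. \tag{7}$$

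**Step 1, one expert has small loss.** Let $x^\star$ be the indicator of a minimizer, and let $\psi^\circ\in\Psi$ be $\psi^\star$ rounded down to the grid. By Lemma 1, for every $y$,
$$\big|\mathcal T_y(f_{\psi^\circ}-\bar F)(x^\star)\big|\le\gamma\,\mathbb E_y|1+\langle s,x^\star-y\rangle|\le\gamma\sqrt{11n/h}\le4h\le hR.$$
Convexity gives $\mathcal T_y\bar F(x^\star)\le\bar F(x^\star)\le\min F+hR$. Therefore
$$\mathbb E_t\ell_t(\psi^\circ,x^\star)\le\min F+2hR=\min F+\varepsilon/2. \tag{8}$$

**Step 2, the average loss bounds the output.** Draw $(\psi,x)\sim p_t$ and $\omega\sim P_\psi$, and put $y=y_{p_t}(\omega)$. Sample $S$ at $y$, and let $m$ be its label. This is the output step of Algorithm 1 when it selects round $t$. Call the resulting output $\widehat S_t$. By (7), (2) and (1), in that order,
$$\begin{aligned}
\mathbb E_t\langle p_t,\ell_t\rangle&=\mathbb E_t\,\mathcal T_yf_\psi(x)=\mathbb E_t\Big[r(y)+\sum_{j=1}^M\widehat\psi_j(\omega)q_j(y)\Big]\\
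&=\mathbb E_t\Big[\mathbf 1\{m=0\}F(S)+\mathbf 1\{m\ge1\}\big(F(S)-F(A_m)+\widehat\psi_m(\omega)\big)\Big].
\end{aligned}$$
The second term is nonnegative, because $\widehat\psi_m\ge3$ and $F(S)-F(A_m)\ge-3$. Since $F(A_0)=0$, the first term equals $F(\widehat S_t)$. Hence
$$\mathbb E_t\langle p_t,\ell_t\rangle\ge\mathbb E_tF(\widehat S_t). \tag{9}$$

**Step 3, regret.** For every real $z$, both $1\pm z+z^2$ are positive, and their product $1+z^2+z^4$ is at least $1$. Consequently
$$-z-z^2\le\log(1-z+z^2)\le-z+z^2.$$
In particular, every $p_t$ has full support. Let $N$ be the number of experts. Comparing the total weight with the weight of $e^\circ=(\psi^\circ,x^\star)$ gives
$$\sum_{t=1}^K\big(\langle p_t,\ell_t\rangle-\ell_t(e^\circ)\big)\le\frac{\log N}\eta+\eta\sum_{t=1}^K\big(\langle p_t,\ell_t^2\rangle+\ell_t(e^\circ)^2\big).$$
Choose $K=\lceil32B\log N/\varepsilon^2\rceil$ and $\eta=\sqrt{\log N/(2BK)}$. Taking expectations and using (7), (8) and (9),
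$$\mathbb EF(\widehat S)-\min F\le\frac\varepsilon2+2\sqrt{\frac{2B\log N}K}\le\varepsilon.$$
Finally, $\log N\le n+R\log(R/\gamma)\le CR^2n\log(e/\varepsilon)$. The number of calls is therefore $K+1\le\Lambda n^2\varepsilon^{-3}\log(e/\varepsilon)$. □

### A.4 The Cost of a Direction (Proposition 4)

Take $g=(R/4,R/2,0,\dots,0)$ and $g'=(R/4,3R/4,0,\dots,0)$. The two functions rank all sets in the same way, ties included, and every nonzero gap is at least $R/4$. Their response probabilities for any duel therefore differ by at most $e^{-bR/4}$. By coupling, the two transcript laws have total variation distance at most $Te^{-bR/4}$.

The normalized vectors are at distance $(2-14/\sqrt{50})^{1/2}>1/10$. Succeeding on both instances thus requires total variation distance at least $1/3$. □

### A.5 From Duels to Labels (Theorem 5)

Recall that $b=1$ and $R\ge8$, and that now $\varepsilon\le1$. Start with $A_0=\varnothing$ and $M=0$.

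**The labelling rule.** Given $S$, apply (F3) with tolerance $1$ to every pair $(S,A_m)$, obtaining estimates $d_0,\dots,d_M$. Use the first case that applies.

1. If $d_0<-2$, *restart* with $A_0=S$ and no other references.
2. If $d_0\le7$, return label $0$.
3. If $|d_m|\le2$ for some $m\ge1$, return the first such label.
4. Otherwise, insert $S$ among $A_1,\dots,A_M$ according to the signs of $d_1,\dots,d_M$, and *restart*.

When a label $m$ is returned, obtain $Z$ by applying (F1) to $(S,A_m)$ with fresh duels.

An *epoch* runs Algorithm 1 with this rule and accuracy $\varepsilon'=\varepsilon/(2(R+1)^2)$. A restart abandons the epoch and begins a new one. We return the output of the first epoch that finishes.

**An ideal process.** First suppose that each test is drawn from its law conditioned on meeting its tolerance. The four cases then have the following consequences.

- In case 1, $F(S)<F(A_0)-1$.
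- In case 2, $F(S)-F(A_0)\in[-3,8]$.
- In case 3, $|F(S)-F(A_m)|\le3$.
- In case 4, $F(S)-F(A_0)>6$. Also, $F(S)$ differs from each $F(A_m)$ by more than $1$, and all the estimated signs are correct.

So (F1) applies whenever it is used. The references stay sorted, with heights in $[6,R]$ that are more than $1$ apart, and hence $M\le R$. There are at most $R+1$ choices of $A_0$, each with at most $R+1$ epochs.

Fix an epoch and condition on the history before it. For the analysis, define an oracle that follows the rule in cases 2 and 3, and in cases 1 and 4 returns label $0$ with the exact value $Z=F(S)-F(A_0)$. Its law depends only on $S$, and it satisfies (1). By Theorem 3, Algorithm 1 with this oracle has expected excess at most $\varepsilon'$.

Couple that run with the epoch. They agree until the first restart, so they have the same output whenever the epoch finishes. Since excess is nonnegative, the epoch contributes at most $\varepsilon'$ to the expected excess of the final output. Summing over at most $(R+1)^2$ epochs bounds the expected excess of the ideal process by $\varepsilon/2$.

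**The actual process.** The ideal process makes at most $N_1=\Lambda n^2\varepsilon^{-3}\log(e/\varepsilon)$ calls to (F1) and (F3). Put $\beta=\varepsilon/(2RN_1)$. Run each test with failure probability $\beta$. Cap each use of (F1) at $C\log(2/\beta)$ duels, which it exceeds with probability at most $\beta$. Stop and return $\varnothing$ if a cap is exceeded, if $M>R$, or if more than $N_1$ calls are requested.

The actual and ideal processes can be coupled to agree with probability at least $1-N_1\beta$. The expected excess is therefore at most $\varepsilon/2+RN_1\beta=\varepsilon$. On every path, the number of duels is at most
$$CN_1\log(2/\beta)\le\Lambda n^2\varepsilon^{-3}\log^2(en/\varepsilon).\qquad\square$$

### A.6 Range Reduction (Lemma 6)

Put $\varepsilon_0=1/(8n^3)$ and $\lambda=4n^2\varepsilon_0=1/(2n)$.

**Constrained solutions.** Consider $P=n^2+n+1$ minimization problems: the unconstrained one, those with a constraint $i\in S$, those with a constraint $j\notin S$, and those with both constraints for $i\ne j$. Each is a submodular minimization problem on at most $n$ elements.

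For each problem, run Theorem 5 independently $k=\lceil\log_2(2P/\beta)\rceil$ times with accuracy $\varepsilon_0/4$. By Markov's inequality, with probability at least $1-\beta/2$, every problem has a candidate within $\varepsilon_0/2$ of its optimum.

Within each problem, test all pairs of candidates with tolerance $\varepsilon_0/4$. Select a candidate whose largest estimated gap over the other candidates is smallest. If the tests succeed, it is within $\varepsilon_0/2$ of the best candidate, and hence within $\varepsilon_0$ of the constrained optimum.

Let $S_\circ$ be the selected unconstrained solution. Test each other selected set $S$ against $S_\circ$ with tolerance $\varepsilon_0$, and *keep* it if the estimated gap is at most $2\varepsilon_0$. Keep $S_\circ$ as well. Choose the confidence of the tests so that all succeed with probability at least $1-\beta/2$. The total cost is at most
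$$Pk\,\Lambda n^{11}\log^2(en)+CPk^2n^6\log(2Pk/\beta)\le\Lambda n^{14}\log^3(2/\beta).$$

Assume from now on that all these events hold. Then every kept set has excess at most $4\varepsilon_0$. Moreover, if a global minimizer satisfies the constraint of a problem, the selected solution of that problem is kept.

**The lattice.** Let $\mathcal L$ be the closure of the kept sets under pairwise union and intersection. Let $S^\star$ be a minimizer. If $S^\star$ is neither $\varnothing$ nor $[n]$, then
$$S^\star=\bigcup_{i\in S^\star}\ \bigcap_{j\notin S^\star}S_{ij}\in\mathcal L,$$
where $S_{ij}$ is the selected solution that contains $i$ and omits $j$. If $S^\star=\varnothing$, it is the intersection of the solutions with one constraint $j\notin S$. If $S^\star=[n]$, it is the union of the solutions with one constraint $i\in S$. So $S^\star\in\mathcal L$ in every case.

By distributivity, each member of $\mathcal L$ is a union of intersections of kept sets. After redundant terms are removed, there are at most $n$ intersections, each of at most $n$ sets. Excess is nonnegative and submodular, so it is subadditive under both union and intersection. Every member of $\mathcal L$ therefore has excess at most $4n^2\varepsilon_0=\lambda$.

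**The extension.** Let $W$ be the largest member of $\mathcal L$. Let $c(S)$ be the smallest member that contains $S\cap W$, and put
$$\pi(S)=\lambda\big(|c(S)|-|S\cap W|\big)\in[0,\tfrac12].$$
The function $\Gamma(A)=F(A)+\lambda|A|$ is submodular. It is nondecreasing on $\mathcal L$, because $F$ varies by at most $\lambda$ there. We also have $c(S\cup S')=c(S)\cup c(S')$ and $c(S\cap S')\subseteq c(S)\cap c(S')$. Hence $\Gamma\circ c$ is submodular, and so is
$$\widetilde F(S)=\Gamma(c(S))-\lambda|S\cap W|.$$
Its values lie between $\min F$ and $\min F+\lambda+\frac12\le\min F+1$, and $\widetilde F(S^\star)=\min F$. □

### A.7 The Minimax Comparison (Theorem 7)

The first inequality holds because one class of functions contains the other. For the second, normalize $b=1$ and $R\ge8$, and apply Lemma 6 with $\beta=1/(RT)$. Since $\log^3T\le CT^{1/15}$, a large enough constant in the hypothesis $T\ge\Lambda n^{15}$ makes its cost at most $T/2$.

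To simulate a duel $(A,B)$ for $\widetilde F$, put $\kappa=\pi(A)-\pi(B)\in[-\frac12,\frac12]$ and duel $(c(A),c(B))$. Accept response $1$ with probability $\min\{1,e^\kappa\}$, accept response $0$ with probability $\min\{1,e^{-\kappa}\}$, and repeat after a rejection. The accepted response has odds
$$e^{F(c(A))-F(c(B))}\,e^{\kappa}=e^{\widetilde F(A)-\widetilde F(B)},$$
so the simulation is exact.

Each attempt is accepted with conditional probability at least $e^{-1/2}>0.6$. By Hoeffding's inequality, $k=\lfloor T/2\rfloor$ attempts yield at least $\lfloor T/4\rfloor$ responses, except with probability at most $e^{-k/50}$.

Run any unit-range algorithm with budget $\lfloor T/4\rfloor$ on the simulated duels. If it outputs $S$, return $c(S)$. If the attempts run out, return $\varnothing$. We have $F(c(S))\le\widetilde F(S)$, and the two minima agree when Lemma 6 succeeds. Coupling with the uncapped simulation and taking the infimum over unit-range algorithms gives
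$$\mathfrak R_T(n,1,R)\le\mathfrak R_{\lfloor T/4\rfloor}(n,1,1)+R\beta+Re^{-k/50}.$$
Under the hypothesis on $T$, the last two terms sum to at most $2/T\le1/(8\sqrt T)$. By (F2), this is at most $\mathfrak R_{\lfloor T/4\rfloor}(n,1,1)$, which proves the second inequality. The explicit bounds follow from (F2). □

### A.8 The Price of Descent (Theorem 8)

**Upper bound.** Round $y$ to the nearest point $x$ of the grid with spacing $1/\lceil2R/\varepsilon\rceil$, taking $x=y$ when $\varepsilon=0$. Then $x$ has $J=O(\min\{n,R/\varepsilon\})$ distinct coordinates. Theorem 3 of Anonymous (2027) gives an unbiased estimator of a subgradient $q$ at $x$, with $O_{b,R}(1)$ expected duels and second moment $O_{b,R}(Jn)$. Subgradients of the Lovász extension have $\ell_1$ norm at most $2R$, so
$$\langle q,y-\mathbf 1_{S^\star}\rangle\ge f(y)-\min F-4R\|x-y\|_\infty\ge f(y)-\min F-\varepsilon.$$

**The hard family.** Put $L=\lfloor\min\{n/2,R/(12\varepsilon)\}\rfloor\ge1$ and $k=\lfloor n/L\rfloor-1$. Then
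$$L\ge\frac{\min\{n,R/\varepsilon\}}{24},\qquad k\ge\frac n{3L}.$$
Order the ground set as $B_1,z_1,B_2,z_2,\dots,B_L,z_L$, followed by any remaining elements. Each $B_l$ is a block of $k$ elements, and each $z_l$ is a single element. Let $H_l$ be the set of elements before $B_l$.

Give each block element an independent uniform sign $\xi_i$, and put $U_l=\{i\in B_l:\xi_i=1\}$. For a set $S$ and a block $l$, define
$$W=S\cap B_l,\qquad\alpha=\mathbf 1\{H_l\not\subseteq S\},\qquad\beta=\mathbf 1\{S\not\subseteq H_l\cup B_l\},$$
$$\Phi_l(S)=\begin{cases}|W\triangle U_l|/k,&(\alpha,\beta)=(0,0),\\ 1+|W|/k,&(\alpha,\beta)=(1,0),\\ 2-|W|/k,&(\alpha,\beta)=(0,1),\\ 3,&(\alpha,\beta)=(1,1).\end{cases}$$
Say that $S$ *opens* block $l$ in the first case. Put $\kappa=R/(3L)$ and $F_\xi=\kappa\sum_l\Phi_l$, which takes values in $[0,R]$.

**Submodularity.** View the table as a function $\phi(\alpha,\beta,W)$. It is nondecreasing in $\alpha$ and $\beta$. It is also submodular in the variables $(1-\alpha,\beta,W)$, for three reasons.

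- It is affine in $\mathbf 1_W$.
- The marginal of an element of $B_l$ is $1/k$ at $(\alpha,\beta)=(1,0)$ and $-1/k$ at $(0,1)$. It lies between these values in the other two cases.
- We have $\phi(1,0,W)+\phi(0,1,W)=3\le\phi(0,0,W)+\phi(1,1,W)$.

For two sets $S,S'$, we have $\alpha(S\cap S')=\alpha\vee\alpha'$ and $\alpha(S\cup S')\le\alpha\wedge\alpha'$. Likewise, $\beta(S\cup S')=\beta\vee\beta'$ and $\beta(S\cap S')\le\beta\wedge\beta'$. Monotonicity and submodularity of $\phi$ now show that $\Phi_l$ is submodular.

**Minimizers.** A block that is not opened contributes at least $\kappa$ to $F_\xi$. If $S$ opens block $l$, the separators $z_j$ force every other block to be closed and to contribute exactly $\kappa$. Hence each $H_l\cup U_l$ is a minimizer, with value $\kappa(L-1)$. Define
$$y=\frac1{2L}\sum_{l=1}^L\big(\mathbf 1_{H_l}+\mathbf 1_{H_l\cup B_l}\big).$$
These $2L$ sets form a chain, so $f_\xi(y)$ is the average of their values. This gives $f_\xi(y)-\min F_\xi=\kappa/2$.

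The average of the indicators of the $L$ minimizers is $y+\xi/(2L)$, where $\xi$ is extended by zero outside the blocks. Average (3) over these minimizers and use $\varepsilon\le\kappa/4$. This gives $-\sum_i\xi_i\mathbb E_\xi G_i\ge\kappa L/2$. Let $\xi^{(i)}$ be $\xi$ with sign $i$ flipped. Averaging over $\xi$ yields
$$\kappa L\le\operatorname{avg}_\xi\sum_i\big|\mathbb E_\xi G_i-\mathbb E_{\xi^{(i)}}G_i\big|. \tag{10}$$

**Information.** Let $P_\xi$ be the law of the stopped transcript, including the procedure's randomness. Flipping a sign in $B_l$ changes $F_\xi$ only on sets that open block $l$, and it changes their values by $\kappa/k$. A duel involves at most two opened blocks. The chain rule and the bound $\mathrm{kl}(\sigma(u)\|\sigma(v))\le(u-v)^2/8$ give
$$\sum_i\mathrm{KL}(P_\xi\|P_{\xi^{(i)}})\le Q\cdot2k\cdot\frac{b^2}8\Big(\frac{2\kappa}k\Big)^2=\frac{b^2\kappa^2Q}k.$$
For two laws with densities $p,p'$, we have $\int(\sqrt p-\sqrt{p'})^2\le\mathrm{KL}$ (Tsybakov, 2009). Cauchy–Schwarz therefore gives
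$$|\mathbb EG_i-\mathbb E'G_i|^2\le2\,\mathrm{KL}\cdot\big(\mathbb EG_i^2+\mathbb E'G_i^2\big).$$
Insert this into (10) and apply Cauchy–Schwarz over $(\xi,i)$. We obtain $\kappa^2L^2\le4V\,b^2\kappa^2Q/k$. Hence
$$QV\ge\frac{kL^2}{4b^2}\ge\frac{nL}{12b^2}\ge\frac{n\min\{n,R/\varepsilon\}}{288\,b^2}.\qquad\square$$
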